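\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,enumerate}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TECSP}{\mathrm{TECSP}}
\newcommand{\vin}{\mathrm{in}}
\newcommand{\vout}{\mathrm{out}}

\title{Cheapest cycles and Eulerian subgraphs through prescribed vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Given an undirected graph with nonnegative edge costs, we study the problem of finding a cheapest cycle through $k$ prescribed vertices or edges. We give a deterministic, strongly polynomial algorithm for every fixed $k$. To our knowledge, the earlier algorithms for $k\ge4$ are randomized and only pseudopolynomial. The proof shows that a cheapest cycle can be assembled from minimum-cost flows, using a bounded number of them at each cost scale. As a consequence, a cheapest connected Eulerian subgraph through a fixed number of prescribed vertices can be found in polynomial time. The same holds for $2$-edge-connected and for $2$-connected subgraphs, and the dominants of the corresponding polytopes can be separated in polynomial time.
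\end{abstract}

\maketitle

\section{Introduction}

A basic task in the design of reliable networks is to join a few important sites by a ring, or by some other subgraph that stays connected when a link fails. Bruckamp, Chimani, and Juhnke \cite{BCJ} study the polytope $\TECSP(G)$ of all $2$-edge-connected subgraphs of a graph $G$. They point out that their integer program can be extended to force the subgraph to contain prescribed vertices. They also extend it to \emph{Eulerian} subgraphs, i.e., connected subgraphs in which all degrees are even. Without connectivity, the polytope of even subgraphs is completely known \cite{BG}. With connectivity, all these problems are NP-hard in general.

In this article we ask whether they become tractable when only a few vertices are prescribed, as the Steiner tree problem does \cite{DW}. They all reduce to the \emph{Steiner cycle problem}, which asks for a cheapest cycle through prescribed elements. Our main result solves this problem for any fixed number of elements.

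\begin{theorem}\label{thm:main}
Let $G$ be an undirected graph on $n$ vertices with nonnegative rational edge costs, in which $k$ vertices and edges are prescribed. There is a deterministic algorithm that finds a cheapest cycle through all prescribed elements, or decides that there is none, in $n^{p(k)}$ steps for a polynomial $p$. It only adds, subtracts, and compares costs, and it is strongly polynomial for every fixed $k$.
\end{theorem}

For the polytopes above this has the following consequence.

\begin{theorem}\label{thm:subgraphs}
Fix $k$. Let $G$ be a graph and $R\subseteq V(G)$ with $|R|\le k$. Let $\mathcal H$ be one of the following families of subgraphs of $G$ containing $R$:
\begin{enumerate}[(a)]
\item the cycles,
\item the (connected) Eulerian subgraphs,
\item the $2$-edge-connected subgraphs,
\item the $2$-connected subgraphs.
\end{enumerate}
For rational edge weights of which at most $k$ are positive, a member of $\mathcal H$ of maximum weight can be found in deterministic polynomial time. Moreover, the separation problem for $\mathrm{conv}\{\chi^H\mid H\in\mathcal H\}+\R_{\ge0}^{E(G)}$ can be solved in polynomial time, where $\chi^H$ is the incidence vector of $E(H)$.
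\end{theorem}

The \emph{existence} of a cycle through $k$ elements can be decided deterministically for fixed $k$ by the disjoint paths algorithm of Robertson and Seymour \cite{RS}; see also \cite{Kaw}. These methods do not take costs into account. For $k=2$, a cheapest cycle is a minimum-cost flow \cite{Suu}. For $k=3$, it is a cheapest packing of paths in the sense of Mader, which reduces to weighted linear matroid parity \cite{Yam,IK}. For $k\ge4$, such a packing may form several cycles.

In \cite{BHT}, Bj\"orklund, Husfeldt, and Taslaman find a cycle with the fewest edges through $k$ elements in randomized time $2^kn^{O(1)}$; see \cite{Wah} for an approach by determinants. They test a polynomial at random points. Costs enter as exponents, so the running time is pseudopolynomial. For $k\ge4$, we know of no earlier deterministic polynomial algorithm even for unit costs, and of no earlier randomized polynomial algorithm for costs written in binary.

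In \cite{BCGI}, Bansal, Cheriyan, Grout, and Ibrahimpur apply \cite{BHT} to $2$-connected and $2$-edge-connected subgraphs through a fixed number of vertices. They obtain randomized exact algorithms for unit costs and randomized approximation schemes for general costs. Our reduction of (c) and (d) to cycles follows their approach. Network design with few \emph{edges} in the solution is studied in \cite{FML}.

The restrictions in Theorem~\ref{thm:main} are needed unless $\mathrm P=\mathrm{NP}$. With unbounded $k$ or with negative costs, the problem contains the Hamiltonian cycle problem, and in directed graphs it is NP-hard for $k=2$ \cite{FHW}. Our exponent $p(k)$ is large, so for small integer costs the randomized algorithm of \cite{BHT} remains much faster.

We end this section with the idea of the proof, which uses only flow duality and the classical exchange of two connections in a tour. The prescribed edges cut a cheapest cycle into paths. These need not be shortest paths, because they block each other's shortcuts. At each cost scale $s$, we show that the blocking is of two kinds. Two of the paths may run side by side while little else comes near them. Such a stretch can be recovered from minimum-cost flows that contain a few artificial extra paths. All other blocking is confined to a part of the cycle of cost $O(k^2s)$. These parts grow with $s$, and they can be computed one after another by dynamic programming.

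\smallskip
\paragraph{\textbf{Organization}} Section~\ref{sec:prelim} fixes notation and provides the facts about flows. Section~\ref{sec:structure} describes the structure of a cheapest cycle. Section~\ref{sec:algo} gives the algorithm and proves both theorems. Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

Graphs are simple and undirected. Paths and cycles do not repeat vertices, and \emph{disjoint} means vertex-disjoint. We write $c(H)$ for the total cost of the edges of $H$, and $P[u,v]$ for the subpath of a path $P$ between $u$ and $v$. If $P$ is directed, then $u<v$ means that $u$ comes before $v$ on $P$.

Let $K\subseteq E(G)$ be a set of $k$ prescribed edges. A \emph{tour} is a cycle containing $K$. Until Section~\ref{sec:algo} we assume:
\begin{equation}\label{eq:generic}
\parbox{0.85\textwidth}{$K$ is a matching, $k\ge2$, all costs are positive, and distinct edge sets have distinct costs.}
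\end{equation}
Put $G_0\coloneqq G-K$. Paths are taken in $G_0$ unless stated otherwise. A number is \emph{bounded} if it is at most some polynomial in $k$ that depends on nothing else.

\subsection{Optimal linkages}

A \emph{linkage} is a family of disjoint directed paths, where single vertices count as paths. It is \emph{optimal} if it is cheapest among all linkages with the same set of first vertices and the same set of last vertices. The pairing of first and last vertices is not prescribed. By \eqref{eq:generic}, these two sets determine the optimal linkage.

A \emph{timing} of a linkage $L$ assigns a closed interval $\tau(v)=[\tau^-(v),\tau^+(v)]$ to every vertex $v$ of $L$, such that
\[
\tau^-(v)=\tau^+(u)+c(uv)\quad\text{whenever $L$ traverses an edge from $u$ to $v$.}
\]
One may picture a walker on each path who moves at unit speed along the edges and waits at $v$ during $\tau(v)$. The following is minimum-cost flow duality.

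\begin{observation}\label{obs:dual}
A linkage $L$ is optimal in a subgraph $H$ of $G_0$ if and only if some timing $\tau$ of $L$ can be extended to $V(H)$, using single points as the intervals outside $L$, such that
\[
\tau^-(v)-\tau^+(u)\le c(uv)\quad\text{for all adjacent vertices $u,v$ of $H$.}
\]
\end{observation}

\begin{proof}
Form the \emph{split network} of $H$. It has an arc $v_\vin v_\vout$ of capacity one and cost zero for each vertex $v$. For each edge $uv$ it has uncapacitated arcs $u_\vout v_\vin$ and $v_\vout u_\vin$ of cost $c(uv)$. Optimal linkages correspond to integral minimum-cost flows from the in-copies of the first vertices to the out-copies of the last vertices. A flow has minimum cost if and only if there is a potential $\rho$ with
\begin{equation}\label{eq:cs}
\begin{aligned}
\rho(y)-\rho(x)&\le \mathrm{cost}(xy) &&\text{on all unsaturated arcs $xy$,}\\
\rho(y)-\rho(x)&\ge \mathrm{cost}(xy) &&\text{on all arcs $xy$ with positive flow;}
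\end{aligned}
\end{equation}
see \cite[Chapter 12]{Sch}. For $v\notin V(L)$ we may raise $\rho(v_\vout)$ to $\rho(v_\vin)$. With $\tau^-(v)=\rho(v_\vin)$ and $\tau^+(v)=\rho(v_\vout)$, the conditions \eqref{eq:cs} become the stated ones.
\end{proof}

\begin{definition}
Let $m\coloneqq 2k^2+1$. A \emph{piece} is a single edge of $G$, or a subpath of an optimal linkage of $G_0$ that has at most $15m+2$ paths. A subgraph is \emph{tame} if it is the union of a bounded number of pieces.
\end{definition}

Single vertices are pieces, and subpaths of a tame path are tame. There are $n^{O(k^2)}$ pieces, and they can be listed by minimum-cost flow computations.

\subsection{Fast paths}

Let $L$ be a linkage with a timing $\tau$. A path $Q$ from $u\in V(L)$ to $v\in V(L)$ with no inner vertex in $L$ is \emph{fast} if
\[
c(Q)<\tau^-(v)-\tau^+(u).
\]
Fast paths are the obstacle to extending $\tau$ as in Observation~\ref{obs:dual}. If few of them are disjoint, then adding a few extra paths removes the obstacle.

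\begin{lemma}\label{lem:fast}
Let $L$ be a linkage of at most two paths with a timing $\tau$. If every family of disjoint fast paths has at most $m$ members, then the paths of $L$ are tame.
\end{lemma}

\begin{proof}
Take the split network of $G_0$ and add a node $r$. For each $u\in V(L)$, replace the arc $u_\vin u_\vout$ by an arc $ru_\vout$ of cost $\tau^+(u)$ and an arc $u_\vin r$ of cost $-\tau^-(u)$, both of capacity one. Choose an integral minimum-cost circulation and decompose it into directed cycles. Discarding cycles of cost zero, we may assume that all of them have negative cost. Then each passes through $r$ and corresponds to a fast path. Let $\Phi$ be the family of these paths.

The paths in $\Phi$ have disjoint interiors. Each vertex of $L$ is the first vertex of at most one of them and the last vertex of at most one. So each path in $\Phi$ meets at most two others, and hence $|\Phi|\le3m$. Let $Z$ be the set of their ends, so that $|Z|\le 6m$. Let $L'$ be the linkage in $G_0-Z$ formed by the components of $L-Z$ and the nonempty interiors of the paths in $\Phi$.

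Choose a potential $\rho$ as in \eqref{eq:cs} with $\rho(r)=0$. For $u\in V(L)\setminus Z$ we have $\rho(u_\vout)\le\tau^+(u)$ and $\rho(u_\vin)\ge\tau^-(u)$. Replace these two values by $\tau^+(u)$ and $\tau^-(u)$. For each vertex $v$ outside $L$ and $\Phi$, raise $\rho(v_\vout)$ to $\rho(v_\vin)$. We have only raised values at out-copies and lowered values at in-copies. Therefore $\rho(v_\vin)-\rho(u_\vout)\le c(uv)$ still holds for adjacent $u,v$. Equality holds along $L'$, and $\rho(v_\vin)\le\rho(v_\vout)$ for all $v\in V(L')$. By Observation~\ref{obs:dual}, $L'$ is optimal in $G_0-Z$.

Now add the vertices of $Z$ to $L'$ as one-vertex paths. Every linkage with the same first and last vertices contains these one-vertex paths too. So we obtain an optimal linkage of $G_0$, with at most $(2+6m)+3m+6m$ paths. Thus the components of $L-Z$ are pieces, and they cover all but at most $12m$ edges of $L$.
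\end{proof}

\section{The structure of a cheapest tour}\label{sec:structure}

Throughout this section, $C$ is the cheapest tour. The graph $C-K$ consists of $k$ disjoint paths, each with at least one edge. We call them \emph{threads}, and we call their subpaths \emph{segments}. An \emph{ear} is a path with two distinct ends on $C$ and no inner vertex on $C$. In particular, every edge of a thread is an ear. A \emph{rung} is an ear whose ends lie on different threads.

\begin{observation}\label{obs:single}
Let $u,v$ be vertices of a thread $P$. Every path from $u$ to $v$ that avoids the other threads has cost at least $c(P[u,v])$.
\end{observation}

Indeed, otherwise we could replace $P$ by a cheaper path with the same ends that avoids the other threads.

\subsection{The schedule of two threads}

Let $P$ and $T$ be distinct threads. We refer to the remaining threads as \emph{third threads}. The edges of $C$ outside $P\cup T$ form two paths $A$ and $B$ in $G$, each containing an edge of $K$. Direct both $P$ and $T$ from $A$ to $B$.

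\begin{lemma}\label{lem:schedule}
The linkage $\{P,T\}$ has a timing $\tau$ with the following properties, where $d(u,v)$ denotes the distance between the intervals $\tau(u)$ and $\tau(v)$.
\begin{enumerate}[(i)]
\item The intervals of the two first vertices begin at the same time, and those of the two last vertices end at the same time.
\item Intervals of distinct vertices share at most one point.
\item Every ear with ends $u,v\in V(P\cup T)$ has cost at least $d(u,v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H$ arise from $G_0$ by deleting the vertices of the third threads. Every linkage in $H$ from the ends of $A$ to the ends of $B$ forms a tour together with $A$ and $B$, whichever way it pairs the ends. So $\{P,T\}$ is optimal in $H$. Take $\tau$ from Observation~\ref{obs:dual}. The inner vertices of an ear have one-point intervals, so summing the inequalities along the ear gives (iii).

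Enlarge the intervals of the first and last vertices to obtain (i). Then contract to a point every period during which both walkers wait. This change of time is nondecreasing, does not increase distances, and preserves the time spent on each edge. It therefore gives a timing with all three properties.
\end{proof}

For each unordered pair of threads we fix such directions and such a timing, and call it the \emph{schedule} of the pair. The symbols $\tau$, $d$, and $<$ always refer to the pair under discussion. By (ii), at almost every time at least one walker is moving.

The \emph{duration} of a segment $P[u,v]$ is $d(u,v)$, and it is at least $c(P[u,v])$. For $u\le v\le w$ on $P$ we have $d(u,v)+d(v,w)\le d(u,w)$.

The \emph{truncation} $\bar\tau$ of $\tau$ to $[\theta_1,\theta_2]$ is obtained by applying $x\mapsto\min\{\max\{x,\theta_1\},\theta_2\}$ to all intervals. This preserves (iii). Cutting a path into ears gives the following, where $|\cdot|$ denotes the length of an interval.

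\begin{observation}\label{obs:trunc}
Let $\bar\tau$ be a truncation of $\tau$, and let $Q$ be a path from $u$ to $v$ that avoids the third threads, where $u,v\in V(P\cup T)$. Then
\[
\bar\tau^-(v)-\bar\tau^+(u)\le c(Q)+\sum_w|\bar\tau(w)|,
\]
where $w$ ranges over the inner vertices of $Q$ that lie on $P\cup T$.
\end{observation}

\subsection{The shielded edges}

A \emph{split} of $\{P,T\}$ is a pair of disjoint rungs, one from $p_1$ to $t_1$ and one from $p_2$ to $t_2$, where $p_1<p_2$ on $P$ and $t_1<t_2$ on $T$. Replacing $P[p_1,p_2]$ and $T[t_1,t_2]$ by these rungs turns $C$ into two disjoint cycles $C_A\supseteq A$ and $C_B\supseteq B$. The \emph{gain} of the split is $c(C)-c(C_A)-c(C_B)$. From now on, $s$ is a positive real number.

\begin{lemma}\label{lem:merge}
If a split has gain at least $2s$, then there are at most $k^2$ disjoint paths of cost at most $s$ between $C_A$ and $C_B$.
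\end{lemma}

\begin{proof}
Suppose there are more. Shorten them so that only their ends lie on $C_A\cup C_B$. Each of $C_A-K$ and $C_B-K$ consists of at most $k$ paths. So two of our paths start on the same component of $C_A-K$ and end on the same component of $C_B-K$. In both components, delete the subpath between the two ends, and then add the two paths. The result is a tour of cost less than $c(C_A)+c(C_B)+2s\le c(C)$, a contradiction.
\end{proof}

Let $J_s=J_s(P,T)$ be the interval $[a,b]$ with
\[
a\coloneqq\min\,\max\{\tau^-(p_2),\tau^-(t_2)\},\qquad
b\coloneqq\max\,\min\{\tau^+(p_1),\tau^+(t_1)\},
\]
where the outer minimum and maximum range over all splits of gain at least $2s$. If there is no such split, or if $a>b$, then $J_s$ is empty. In words, during $J_s$ both walkers have one such split behind them and another ahead of them.

\begin{definition}
An edge $uv$ of $P$ with $u<v$ is \emph{$s$-shielded by $T$} if $[\tau^+(u),\tau^-(v)]\subseteq J_s(P,T)$. It is \emph{$s$-shielded} if this holds for some thread $T\ne P$.
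\end{definition}

The edges of $P$ that are $s$-shielded by $T$ form a segment. They are exactly the edges between vertices of $P$ whose intervals meet $J_s$. If $s\le S$, then $J_S\subseteq J_s$, so every $S$-shielded edge is $s$-shielded.

\begin{lemma}\label{lem:third}
Let $U$ be the set of vertices of $P\cup T$ whose intervals meet $J_s$. There are at most $2k^2$ disjoint paths of cost at most $s$ from $U$ to third threads.
\end{lemma}

\begin{proof}
The set $U$ lies on the cycle $C_B$ of a split attaining $a$, and on the cycle $C_A$ of a split attaining $b$. Every third thread lies in $A$ or in $B$. Apply Lemma~\ref{lem:merge} to the first split for the paths ending in $A$, and to the second for those ending in $B$.
\end{proof}

\begin{lemma}\label{lem:window}
Let $X$ be a segment of $P$ whose edges are all $s$-shielded by $T$. If $X$ has duration at most $600k^2s$, then $X$ is tame.
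\end{lemma}

\begin{proof}
Remove from $X$ the longest initial part of duration at most $s$, then remove the next edge, and repeat. Each complete round removes a segment of duration more than $s$, so the number of rounds is bounded. Since single edges are pieces, we may assume that $X=P[u,v]$ with $u<v$ has duration at most $s$.

Put $[\theta_1,\theta_2]\coloneqq[\tau^+(u),\tau^-(v)]\subseteq J_s$. The vertices whose intervals meet $[\theta_1,\theta_2]$ form the segment $X$ of $P$ and possibly a segment of $T$. Let $L$ be this linkage, and let $\bar\tau$ be the truncation of $\tau$ to $[\theta_1,\theta_2]$. Then $\bar\tau$ is a timing of $L$, and it assigns single points to all other vertices of $P\cup T$. By Observation~\ref{obs:trunc}, every fast path meets a third thread. It also has cost less than $\theta_2-\theta_1\le s$. The claim follows from Lemmas~\ref{lem:third} and~\ref{lem:fast}.
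\end{proof}

Next we show that cheap rungs at distant times produce shielded edges.

\begin{lemma}\label{lem:rungs}
For $i=1,2$, let $p_i\in V(P)$ and $t_i\in V(T)$ be joined by a rung of cost at most $s$. Suppose that $p_1<p_2$, that $d(p_1,p_2)\ge6s$, and that $t_1\ne t_2$. Then $t_1<t_2$, and the two rungs form a split of gain at least $2s$.

If two further rungs, with ends $p_3<p_4$ on $P$, satisfy the same hypotheses, then $J_s$ contains every time $\theta$ with $\tau^+(p_2)+s\le\theta\le\tau^-(p_3)-s$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:schedule}(iii),
\begin{equation}\label{eq:between}
\tau^-(t_1)\le\tau^+(p_1)+s<\tau^-(p_2)-s\le\tau^+(t_2).
\end{equation}
Since $t_1\neq t_2$, this gives $t_1<t_2$. A common inner vertex of the rungs would yield an ear of cost at most $2s$ from $p_1$ to $p_2$, contradicting (iii). So the rungs form a split.

During the period $[\tau^+(p_1)+s,\tau^-(p_2)-s]$, the walkers stay on $P[p_1,p_2]$ and $T[t_1,t_2]$, and at almost every time one of them moves. These two segments therefore have total cost at least $4s$, and the gain is at least $2s$.

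Finally, (iii) gives $\tau^-(t_2)\le\tau^+(p_2)+s$, so $a\le\tau^+(p_2)+s$. In the same way, the second split gives $b\ge\tau^-(p_3)-s$.
\end{proof}

\subsection{The critical edges}

We now identify the part of $C$ that we cannot describe by flows at scale $s$.

\begin{definition}
A segment $X$ of a thread $P$ is \emph{$s$-rough} if $c(X)\le s$ and there are $k$ disjoint paths of cost at most $s$ from $X$ to threads other than $P$. An edge is \emph{$s$-rough} if it lies in an $s$-rough segment. It is \emph{$s$-critical} if it is $s$-rough and not $s$-shielded. The set of $s$-critical edges is denoted by $I_s$.
\end{definition}

For $s\le S$ we have $I_s\subseteq I_S$. If $s$ is smaller than every edge cost, then $I_s$ is empty. We write $V(I_s)$ for the set of ends of edges in $I_s$.

\begin{lemma}\label{lem:critical}
We have $c(I_s)\le100k^2s$, and $I_s$ forms a bounded number of segments.
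\end{lemma}

\begin{proof}
Fix a thread $P$ and measure distances along $P$ by cost. The distance between two edges is the cost of the segment strictly between them.

Let $e$ be an $s$-rough edge of $P$, and take $k$ paths as in the definition. Stop each at its first vertex on another thread. Two of them end on the same thread $T_e$, at distinct vertices. Their last ears are rungs of cost at most $s$ between $P$ and $T_e$. By Observation~\ref{obs:single}, the ends of these rungs on $P$ are within distance $2s$ of $e$.

Choose a maximal set of edges in $I_s\cap E(P)$ with pairwise distance at least $10s$. Suppose that five of them, $e_1,\dots,e_5$ in this order, have the same thread $T_e=T$. We can choose rungs for $e_1$ and $e_2$ with distinct ends on $T$. Their ends on $P$ are at distance at least $6s$. The same holds for $e_4$ and $e_5$. The edge $e_3$ lies between these two pairs of ends, at distance at least $8s$ from both. By Lemma~\ref{lem:rungs} it is $s$-shielded, a contradiction.

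Hence at most $4k$ edges were chosen. Every $s$-rough edge has cost at most $s$. By maximality, $I_s\cap E(P)$ is therefore covered by at most $4k$ segments of cost at most $23s$. This proves the bound on $c(I_s)$.

Let $Y$ be a maximal segment of $P$ consisting of $s$-rough edges. If an edge $f$ follows $Y$ on $P$, then $c(Y)+c(f)>s$, since otherwise $Y+f$ would be an $s$-rough segment. So at most $25$ such segments $Y$ share an edge with a given segment of cost at most $23s$. Thus $I_s\cap E(P)$ arises from at most $100k$ of them by removing at most $k-1$ segments of shielded edges.
\end{proof}

\begin{lemma}\label{lem:band}
Let $s\le S\le100k^2s$. Let $X$ be a segment of cost at most $1200k^2s$ that has no $s$-critical edge and no $S$-shielded edge. Then $X$ is tame.
\end{lemma}

\begin{proof}
Let $P$ be the thread containing $X$. Cutting $X$ into a bounded number of parts as in the proof of Lemma~\ref{lem:window}, we may assume $c(X)\le s$. The \emph{plain timing} of a directed segment is the one in which the walker never waits. A path from $u$ to $v$ that is fast for this timing satisfies $u<v$ and has cost less than $c(P[u,v])$.

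Suppose that the segment $X$ is not $s$-rough. By Observation~\ref{obs:single}, every fast path for the plain timing of $X$ meets another thread. So fewer than $k$ of them are disjoint, and Lemma~\ref{lem:fast} applies.

Otherwise all edges of $X$ are $s$-rough, and hence $s$-shielded. Passing to at most $k-1$ subsegments, we may assume that all are $s$-shielded by the same thread $T$. Let $Y$ be the set of vertices of $X$ that are joined to $T$ by a rung of cost at most $s$. Choose a maximal set $Y_0\subseteq Y$ with $d(y,y')\ge6S$ for all distinct $y,y'\in Y_0$.

\medskip
\noindent\textbf{Claim 1}: $|Y_0|\le5$.

\smallskip
\noindent\textit{Proof.} For each vertex of $Y_0$ fix a rung of cost at most $s$ to $T$. Suppose that the rungs at $y<y'$ have the same end $t$ on $T$. As in \eqref{eq:between}, $\tau(t)$ then contains $[\tau^+(y)+s,\tau^-(y')-s]$. The walker on $P$ moves during almost all of this period, so $c(X)\ge4s$, which is false. Hence the rungs have distinct ends on $T$. If $y_1<\dots<y_6$ belong to $Y_0$, we apply Lemma~\ref{lem:rungs} at scale $S$ to $y_1,y_2,y_5,y_6$. It shows that the edges of $P[y_3,y_4]$ are $S$-shielded, a contradiction. \hfill$\blacksquare$

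\medskip
For $y\in Y_0$, the vertices $v$ of $X$ with $d(v,y)<6S$ form a segment. It splits at $y$ into two segments of duration less than $6S$, so it is tame by Lemma~\ref{lem:window}. These segments cover $Y$. The rest of $X$ consists of at most ten edges and at most six segments that avoid $Y$. It remains to prove the following.

\medskip
\noindent\textbf{Claim 2}: Every subsegment $X'$ of $X$ that avoids $Y$ is tame.

\smallskip
\noindent\textit{Proof.} Write $X'=P[x,x']$ with $x\le x'$, and let $D$ be its duration. By Lemma~\ref{lem:window} we may assume $D>2s$. Consider a family of disjoint fast paths for the plain timing of $X'$. They have cost less than $s$, so by Lemma~\ref{lem:third} at most $2k^2$ of them meet a third thread. We show that at most one does not. Then Lemma~\ref{lem:fast} applies, as $m=2k^2+1$.

Let $Q$ be a fast path from $u$ to $v$ that avoids the third threads, and cut it into ears. Since $u\notin Y$, the first ear ends at a vertex $u'$ of $P$. Its cost is less than $c(P[u,v])$, so $u'<v$ by Observation~\ref{obs:single}. Thus $u'$ is an inner vertex of $Q$ and does not lie on $X'$. It follows that $u'<x$. In the same way, the last ear starts at a vertex $v'>x'$ of $P$.

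Let $\bar\tau$ be the truncation of the schedule to $[\tau^+(x),\tau^-(x')]$. Observation~\ref{obs:trunc}, applied to $Q[u',v']$, gives
\[
\sum_{w\in V(Q)\cap V(P\cup T)}|\bar\tau(w)|\ \ge\ D-c(Q)\ >\ D/2 .
\]
By Lemma~\ref{lem:schedule}(ii), the sum over all vertices of $P\cup T$ is at most $D$. So no two such paths $Q$ are disjoint. \hfill$\blacksquare$

\medskip
This proves the lemma.
\end{proof}

\subsection{The neighborhood of the critical edges}

The segments of $I_s$ are cheapest possible subject to avoiding the rest of $C$. The algorithm cannot guess the rest of $C$. We now show that, after a small change to $I_s$, it suffices to avoid a tame part of it.

A \emph{path system} is an edge set of $G_0$ that forms disjoint paths. Its \emph{type} is the set of pairs of ends of these paths. It \emph{respects} a subgraph $W$ if no inner vertex of its paths lies in $W$.

\begin{lemma}\label{lem:context}
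For every $s$ there are a path system $F\subseteq I_s$ and a tame subgraph $W$ such that $|I_s\setminus F|$ is bounded and $F$ is the cheapest path system of its type that respects $W$.
\end{lemma}

\begin{proof}
Put $S\coloneqq100k^2s$. Partition the edges of $C-K$ outside $I_s$ into a bounded number of segments, called \emph{sections}, each of one of the following two kinds.
\begin{itemize}
\item An \emph{unshielded} section has no $S$-shielded edge. For vertices $u,v$ in it, let $\delta(u,v)$ be the cost of the segment between them.
\item In a \emph{shielded} section, all edges are $S$-shielded by one fixed thread. Here let $\delta(u,v)\coloneqq d(u,v)$, in the schedule with that thread.
\end{itemize}
For a vertex $y$ of a section $\Sigma$, the vertices $v$ of $\Sigma$ with $\delta(v,y)<6S$ form a segment $N_\Sigma(y)$. In the unshielded case it is tame by Lemma~\ref{lem:band}. In the shielded case it is tame by Lemma~\ref{lem:window} at scale $S$, applied on each side of $y$.

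For each section $\Sigma$ and each thread $P$, consider the ears of cost at most $S$ that start in $V(I_s)\cap V(P)$ and end in $\Sigma$. Choose a maximal family $\mathcal E(\Sigma,P)$ of them such that the starting vertices are distinct and the end vertices have pairwise $\delta$-distance at least $6S$.

\medskip
\noindent\textbf{Claim}: $|\mathcal E(\Sigma,P)|\le2k^2$.

\smallskip
\noindent\textit{Proof.} Let $T$ be the thread containing $\Sigma$. Note that $2k^2\ge8$.

\textit{Case (1): $\Sigma$ is unshielded and $P=T$.} No vertex of $V(I_s)$ is an inner vertex of $\Sigma$. By Observation~\ref{obs:single}, each ear therefore ends within $\delta$-distance $S$ of an end of $\Sigma$. So there are at most two ears.

\textit{Case (2): $\Sigma$ is unshielded and $P\ne T$.} Suppose there are seven ears. They are rungs from distinct vertices $x_1,\dots,x_7$ of $P$ to vertices $y_1<\dots<y_7$ of $T$, and $d(y_i,y_{i+1})\ge6S$ in the schedule of $\{P,T\}$. Apply Lemma~\ref{lem:rungs} at scale $S$, with the roles of the threads exchanged. We obtain $x_1<\dots<x_7$ and $[\tau^+(y_2)+S,\tau^-(y_6)-S]\subseteq J_S(P,T)$. Moreover,
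\[
\tau^+(x_3)\ge\tau^-(y_3)-S\ge\tau^+(y_2)+S,\qquad
\tau^-(x_5)\le\tau^+(y_5)+S\le\tau^-(y_6)-S .
\]
So all edges of $P[x_3,x_5]$ are $S$-shielded, and hence $s$-shielded. This contradicts $x_4\in V(I_s)$.

\textit{Case (3): $\Sigma$ is shielded by $T'$ and $P\notin\{T,T'\}$.} Two of the ears cannot share an inner vertex, as their ends in $\Sigma$ would then be joined by an ear of cost at most $2S$. So the ears are disjoint. By Lemma~\ref{lem:third} at scale $S$, there are at most $2k^2$ of them.

\textit{Case (4): $\Sigma$ is shielded by $T'$ and $P\in\{T,T'\}$.} Let $J\coloneqq J_S(T,T')$. The vertices of $P$ whose intervals meet $J$ form a segment of $S$-shielded edges. At most two of them lie in $V(I_s)$. Consider an ear from any other starting vertex $x$ to $y\in V(\Sigma)$. Then $\tau(x)$ misses $J$, while $\tau(y)$ meets $J$, and $d(x,y)\le S$. So $\tau(y)$ is within distance $S$ of an endpoint of $J$. For each endpoint this holds for at most one ear of the family. In total there are at most four ears. \hfill$\blacksquare$

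\medskip
Let $Z$ be the set of starting vertices of all chosen ears. Its size is bounded. Let $F$ consist of the edges of $I_s$ that have no end in $Z$. Let $W$ consist of the vertices in $V(I_s)\setminus V(F)$, together with the segments $N_\Sigma(y)$ for the end vertices $y$ of the ears in all families $\mathcal E(\Sigma,P)$. Then $W$ is tame. An inner vertex of $F$ lies in no section, so $F$ respects $W$.

Every ear of cost at most $S$ from $V(F)$ to $V(C)\setminus V(F)$ ends in $W$. This is clear if it ends in $V(I_s)$. Otherwise it ends in a section, and since it does not start in $Z$, the assertion follows from the maximality of the families.

Suppose that $F'$ is a cheaper path system of the same type as $F$ that respects $W$. By Lemma~\ref{lem:critical}, $c(F')<S$. Assume that a path of $F'$ contains a vertex of $V(C)\setminus V(F)$. Follow it from one of its ends, which lies in $V(F)$, to the first such vertex. This vertex is reached by an ear of cost at most $S$ from $V(F)$, so it lies in $W$. It is an inner vertex of the path, which is a contradiction.

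Hence $F'$ meets $C$ only in $V(F)$. Replacing each path of $F$ in $C$ by the path of $F'$ with the same ends gives a cheaper tour, which is impossible.
\end{proof}

The next theorem collects what the algorithm needs.

\begin{theorem}\label{thm:structure}
There is a polynomial $\beta=\beta(k)$ such that, under \eqref{eq:generic}, the cheapest tour $C$ admits a sequence of edge sets $\emptyset=F_0,F_1,\dots,F_r,F_{r+1}=E(C)$ with $r\le n$ and the following properties for $0\le i\le r$.
\begin{enumerate}[(i)]
\item $F_{i+1}=(F_i\cup M_i)\setminus M_i'$, where each of $M_i$ and $M_i'$ is the edge set of a union of at most $\beta$ pieces.
\item $F_i$ is a path system with at most $\beta$ paths. For some union $W_i$ of at most $\beta$ pieces, it is the cheapest path system of its type that respects $W_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $s$ run through the integer powers of two, from a value below all edge costs up to a value $s^*\ge c(C)$. The sets $I_s$ form a chain. Denote its distinct members by $\emptyset=I^0\subsetneq I^1\subsetneq\dots\subsetneq I^r=I_{s^*}$. Then $r\le|E(C)|\le n$.

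Each difference $I^{i+1}\setminus I^i$ equals $I_{2s}\setminus I_s$ for some $s$. By Lemma~\ref{lem:critical}, it consists of a bounded number of segments of total cost at most $200k^2s$. It has no $2s$-shielded edge, so it is tame by Lemma~\ref{lem:band} with $S=2s$.

No split has gain at least $2s^*$, so no edge is $s^*$-shielded. The set $E(C)\setminus I^r$ consists of $K$ and a bounded number of segments of cost at most $s^*$. By Lemma~\ref{lem:band} with $S=s=s^*$, it is tame as well.

For $i\le r$, let $F_i\subseteq I^i$ and $W_i$ be given by Lemma~\ref{lem:context}. Since $F_i$ differs from $I^i$ in a bounded number of edges, both properties follow.
\end{proof}

\section{Computing cheapest cycles and subgraphs}\label{sec:algo}

\subsection{Cycles}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first arrange \eqref{eq:generic}. For each prescribed vertex we try all choices of an incident edge, so we may assume that only edges are prescribed. With at most one prescribed edge, shortest path computations solve the problem. Otherwise, subdivide each prescribed edge twice, and let the middle edge be prescribed and carry the cost.

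Number the edges $e_1,e_2,\dots$ and give $e_i$ the cost $c(e_i)+\varepsilon2^i$. For all sufficiently small $\varepsilon>0$, these costs satisfy \eqref{eq:generic}, and their cheapest tour is also cheapest for $c$. The algorithm treats $\varepsilon$ symbolically, by comparing pairs lexicographically.

Let $\beta$ be as in Theorem~\ref{thm:structure}. List all pieces, and let $\mathcal M$ be the family of all unions of at most $\beta$ pieces, including the empty union. A \emph{key} consists of a set of at most $\beta$ pairs of vertices and a member $W$ of $\mathcal M$. An edge set \emph{fits} the key if it is a path system that has this set of pairs as its type and respects $W$.

Put $\F_0\coloneqq\{\emptyset\}$. For $i=0,\dots,n$, do the following.
\begin{enumerate}[(1)]
\item Form all \emph{candidates} $(F\cup E(M))\setminus E(M')$ with $F\in\F_i$ and $M,M'\in\mathcal M$.
\item For each key, select the cheapest of these candidates that fits it, if there is one. Let $\F_{i+1}$ be the set of selected candidates.
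\end{enumerate}
Return the cheapest tour that occurred as a candidate. If none occurred, report that there is no tour.

To prove correctness, suppose that a tour exists, and take $F_0,\dots,F_{r+1}$ from Theorem~\ref{thm:structure}. We have $F_0\in\F_0$. If $F_i\in\F_i$, then $F_{i+1}$ is a candidate in round $i$ by (i). If moreover $i+1\le r$, then by (ii) there is a key for which $F_{i+1}$ is the cheapest of all fitting edge sets. Hence $F_{i+1}\in\F_{i+1}$. By induction, $E(C)=F_{r+1}$ is a candidate in round $r$, and it is returned.

There are $n^{O(k^2\beta)}$ members of $\mathcal M$ and $n^{O(k^2\beta)}$ keys, and each $\F_i$ has at most one member per key. Each optimal linkage needed for the list of pieces is found by $O(k^2)$ shortest path augmentations. So the number of steps is $n^{O(k^2\beta)}$. Costs are only added, subtracted, and compared, and all numbers that occur have polynomial size.
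\end{proof}

Note that the schedules and the scales $s$ occur only in the analysis.

\subsection{Eulerian, 2-edge-connected, and 2-connected subgraphs}

\begin{proof}[Proof of Theorem~\ref{thm:subgraphs}]
Subgraphs without edges are checked directly. For the others, we try all choices of the set of positive edges used by an optimal solution. Delete the other positive edges. Subdivide each chosen edge, give both halves weight zero, and add the new vertex to $R$. By trying all choices of two further vertices, we may assume $|R|\ge2$. After negating the weights, we have to minimize a nonnegative cost, and $|R|$ is still constant.

Case (a) is Theorem~\ref{thm:main}.

For (b), try all choices of an incident edge for each vertex of $R$. We then need a cheapest closed trail through prescribed edges. Construct a graph with a vertex $(e,v)$ for each edge $e$ and each end $v$ of $e$. For $e=uv$, join $(e,u)$ and $(e,v)$ by an edge of cost $c(e)$, which represents $e$. For each $v$, join all vertices $(e,v)$ pairwise by edges of cost zero. Every closed trail of $G$ yields a cycle of the same cost through the representatives of its edges. Conversely, the representatives on a cycle form a closed trail of $G$. So Theorem~\ref{thm:main} applies.

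By adding a prescribed vertex adjacent to $u$ and $v$ at cost zero, we can also find a cheapest path or trail between distinct vertices $u,v$ through a constant number of prescribed vertices.

For (c) and (d) we use ear decompositions, following \cite{BCGI}. Let $H$ be optimal, and let $Q_1$ be a cycle of $H$ through a vertex of $R$. Suppose that some $v\in R$ lies outside $H_i\coloneqq Q_1\cup\dots\cup Q_i$. By Menger's theorem, $H$ contains a trail $Q_{i+1}$ through $v$ that has both ends in $H_i$ and no edge in $H_i$. In case (d), it can be chosen as a path with distinct ends. We obtain at most $|R|$ edge-disjoint trails that cover $R$. Let $U$ consist of $R$ and the ends of $Q_2,Q_3,\dots$. Then $|U|\le3|R|$.

Try all choices of $U$, of the ends of each $Q_i$, and of the sets $U\cap V(Q_i)$. For each $i$, compute a cheapest cycle, path, or trail $Q_i'$ of the same kind as $Q_i$ that has these ends and contains these vertices. Adding a trail between vertices of a $2$-edge-connected graph preserves $2$-edge-connectivity, even if the trail overlaps the graph. Likewise, adding a path between distinct vertices of a $2$-connected graph preserves $2$-connectivity. So for the correct choice, the union of the $Q_i'$ is feasible and costs at most $c(H)$. We return the cheapest feasible union found.

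Finally, the first assertion allows us to minimize any nonnegative linear function over $\mathrm{conv}\{\chi^H\mid H\in\mathcal H\}+\R^{E(G)}_{\ge0}$. Every other linear function is unbounded below on this polyhedron, unless it is empty. The assertion on separation follows from the polynomial equivalence of optimization and separation for rational polyhedra of polynomial encoding length \cite[Theorem 6.4.9]{GLS}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that, for nonnegative costs, a cheapest cycle through a fixed number of elements of an undirected graph can be found deterministically in strongly polynomial time. This gives exact polynomial algorithms for connected Eulerian, $2$-edge-connected, and $2$-connected subgraphs with a fixed number of prescribed vertices and positive weights. Our exponent grows with $k$, whereas that of \cite{BHT} does not.

\begin{question}
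For nonnegative costs written in binary, can a cheapest cycle through $k$ prescribed vertices be found in time $f(k)\,n^{O(1)}$?
\end{question}

The separation algorithm of Theorem~\ref{thm:subgraphs} relies on the ellipsoid method and gives no explicit inequalities. Our dynamic program does not directly give a linear program either, because the sets it keeps depend on the costs.

\begin{question}
Do the polyhedra in Theorem~\ref{thm:subgraphs} have extended formulations of polynomial size for every fixed $k$?
\end{question}

\end{document}
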